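# ENTROPIC RISK-SENSITIVE REINFORCEMENT LEARNING: FUNCTION APPROXIMATION CHANGES THE EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning a tabular MDP under the entropic risk measure takes about $e^{|\beta|H}$ episodes, where $\beta$ is the risk parameter and $H$ is the horizon. Existing guarantees with function approximation inherit this exponential factor. We show that for stable systems with Gaussian noise and a kernel model of the dynamics, the exponent is determined by the kernel. Consider the Gaussian kernel with length scale $\ell$ and linear nominal dynamics with largest stationary variance $\sigma^2$. The number of episodes needed is $e^{(\alpha+o(1))|\beta|H}$, where $\alpha=2u/\sinh 2u<1$ and $\sinh u=\ell/2\sigma$. We also find the exact exponent of the minimax regret along the whole learning curve. The Gaussian kernel is critical: heavier spectral tails give no gain, while bandlimited kernels need only $\exp\Theta(\sqrt{|\beta|H}\log(|\beta|H))$ episodes. For contractive nonlinear systems with sufficiently small noise, the exponential factor disappears. Optimistic planning obtains none of these gains.

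## 1 INTRODUCTION

An agent that cares about risk must act well in situations that it almost never meets. The entropic risk measure of Howard & Matheson (1972) makes this precise. For a total reward $R\in[0,H]$ and a parameter $\beta\neq0$, the objective is

$$V_\beta=\frac1\beta\log\mathbb E e^{\beta R},\tag{1}$$

and an event of probability $e^{-|\beta|H}$ can change it by order $1/|\beta|$. In a tabular MDP such an event must be observed before it can be learned. The resulting exponential cost is commonly regarded as the price of risk sensitivity.

The paper *Entropic Risk-Sensitive Reinforcement Learning: A Meta Regret Framework with Function Approximation*, cited below as [MRF], introduced function approximation to make this problem scale. Its bounds are products of an exponential risk factor and the complexity of the function class. Later work reduced the risk factor and kept the product form. However, the purpose of function approximation is to predict at states that have not been visited. This raises the question of whether it can reduce the exponential factor itself, and by how much.

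We answer this question for a standard model of continuous control, in which the unknown part of the dynamics lies in a reproducing kernel Hilbert space (RKHS) and the noise is Gaussian. Write $t=|\beta|H$. The number of episodes needed to reach small average regret depends on the spectral density of the kernel as follows.

| Spectral density | Episodes needed |
|---|---|
| heavier tails than every Gaussian (Matérn, rational quadratic) | at least $e^{(1-o(1))t}$ |
| Gaussian | $e^{(\alpha+o(1))t}$, with $\alpha=2u/\sinh 2u$ |
| $e^{-\Vert w\Vert^p}$ with $p>2$ | $\exp\Theta(t^{p/(2p-2)}\log t)$ |
| compactly supported | $\exp\Theta(\sqrt t\log t)$ |

Here $\sinh u=\ell/2\sigma$ compares the length scale $\ell$ of the kernel with the spread $\sigma$ of the state. For $\ell/\sigma=1,3,10$, the exponent $\alpha$ is about $0.86$, $0.44$ and $0.09$.

The mechanism is extrapolation. The objective (1) depends on states up to $\sqrt{2t}$ standard deviations from the typical trajectory, whereas $K$ episodes reach only $\sqrt{2\log K}$ standard deviations. The kernel decides how much of the difference can be bridged. To bridge it, the agent must try actions in common states, where they may be known to be bad, in order to learn their effect in rare states. An optimistic planner never does this.

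**Our contributions.**

- We give a condition on the tails of the model error that yields a meta regret bound. We verify it for stable nonlinear systems and every stationary kernel, without a coverage assumption (Theorems 1 and 2).
- We find the exact exponent of the minimax regret for the Gaussian kernel and prove the phase transition in the table, for both signs of $\beta$ (Theorems 3 and 4).
- We show that optimistic planning, posterior sampling and certainty equivalence need $e^{(1-o(1))t}$ episodes for every kernel (Theorem 5).

The results are statistical: the algorithms assume that planning in a known model can be carried out. The exact exponents are limits as $H\to\infty$.

**Notations.** Throughout, $t:=|\beta|H\ge1$. We write $\mu_\Sigma=N(0,\Sigma)$ and $\mu=\mu_I$, and use the same symbols for the densities. The norm of $L^2(\mu_\Sigma)$ is $\|\cdot\|_{\mu_\Sigma}$. We let $x_+=\max\{x,0\}$. Constants in $O$, $\Theta$, $o$ and $\lesssim$ may depend on the quantities held fixed in Section 3.3, but not on $H$ or $K$.

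## 2 RELATED WORK

Fei et al. (2020) gave the first regret bounds for tabular entropic RL and identified the exponential cost. Fei et al. (2021b) and Liang & Luo (2022) sharpened the analysis. Essakine & Vernade (2026) showed that $e^{|\beta|H}$ is the correct worst-case order for identifying a near-optimal policy, and Bahrami et al. (2026) treat the discounted problem with a simulator. With function approximation, the bounds of [MRF], Fei et al. (2021a) and Chen et al. (2024) are all vacuous for $K\le e^{(1-\delta)|\beta|H}$, for any fixed $\delta>0$ and large $H$. We know of no earlier result in which the function class lowers this exponent for arbitrary bounded rewards.

Our model is the kernelized nonlinear regulator of Kakade et al. (2020) with a known nominal term. It underlies control with Gaussian processes (Deisenroth & Rasmussen, 2011; Curi et al., 2020). Our exploration phase follows the uncertainty maximization used by Mania et al. (2022) and Sukhija et al. (2023). These works are risk-neutral.

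On the analytic side, the closest work is Batenkov et al. (2019), who extrapolate entire functions from noisy windowed samples; see also Adcock et al. (2026). Our modulus (5) is a form of the regularized Christoffel function (Pauwels et al., 2018). The Hermite expansion of the Gaussian kernel is classical (Zhu et al., 1998). Lemma 1(b) is a Rényi-type bound in the spirit of Atar et al. (2015). The need to pay for informative actions is familiar from partial monitoring (Cesa-Bianchi et al., 2006) and linear bandits (Lattimore & Szepesvári, 2017).

## 3 PROBLEM FORMULATION

### 3.1 EPISODIC MDP

There are $K$ episodes of $H$ steps. States lie in $\mathbb R^n$ and the action set $\mathcal A$ is finite. Each episode starts at $s_1=0$ and follows

$$s_{h+1}=F_h(s_h,a_h)+\xi_h,\qquad F_h=g_h+f_h,\tag{2}$$

where the $\xi_h\sim N(0,I)$ are independent. Lengths are thus measured in units of the noise. We call $F_h$ the drift. Its nominal part $g_h$ is known and $f_h$ is unknown.

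The reward $r_h\in[0,1]$ is a known measurable function of $(s_1,a_1,\dots,s_h,a_h)$. Dependence on the past lets an event such as a crash have lasting consequences. Our lower bounds use it in the way that tabular lower bounds use absorbing states. Taking $y_h=(s_1,a_1,\dots,s_h)$ as the state gives an ordinary episodic MDP. Policies may be randomized and may depend on $y_h$.

### 3.2 VALUE FUNCTIONS, BELLMAN EQUATIONS AND REGRET

The value $V^\pi$ of a policy is (1) with $R=\sum_hr_h$. The optimal value $V^*$ is attained by acting greedily with respect to

$$Q_h(y,a)=r_h(y,a)+\frac1\beta\log\mathbb E\big[e^{\beta\max_{a'}Q_{h+1}(y_{h+1},a')}\mid y_h=y,\ a_h=a\big],\qquad Q_{H+1}=0.\tag{3}$$

If $\pi^k$ is played in episode $k$, then $\mathrm{Regret}(K)=\sum_{k\le K}(V^*-V^{\pi^k})$.

### 3.3 FUNCTION APPROXIMATION

Let $\mathsf C(x)=\int e^{i\langle w,x\rangle}\widehat{\mathsf C}(w)\,dw$ be a stationary kernel whose spectral density $\widehat{\mathsf C}$ is an even probability density. With the same Fourier convention, its RKHS norm is

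$$\|\varphi\|_{\mathsf C}^2=\int|\widehat\varphi|^2/\widehat{\mathsf C}.\tag{4}$$

The Gaussian kernel is $\mathsf G_\ell(x)=e^{-\|x\|^2/2\ell^2}$, with $\widehat{\mathsf G}_\ell(w)=(\ell^2/2\pi)^{n/2}e^{-\ell^2\|w\|^2/2}$. Let $\mathsf C_{\mathcal A}$ be a kernel on $\mathcal A$ with $\mathsf C_{\mathcal A}(a,a)\le1$.

**Assumption 1** *The coordinates of each $f_h$ lie in the RKHS of $\mathsf C(s-s')\mathsf C_{\mathcal A}(a,a')$. Their squared norms sum to at most $B^2$, where $B\ge1$.*

**Assumption 2** *There are $\gamma\in[0,1)$ and $D,G\ge0$ such that, for all $h,a,s,s'$,*
$$\|F_h(s,a)-F_h(s',a)\|\le\gamma\|s-s'\|+D,\qquad \|F_h(0,a)\|\le G.$$

This covers all contractions ($D=0$) and all bounded drifts ($\gamma=0$).

The information gain $\Gamma$ is the largest value of $\log\det(I+\text{Gram matrix})$ over $K$ state-action pairs with $\|s\|\le(G+D+\sqrt n+2\sqrt{\log(KH)})/(1-\gamma)$. We set

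$$b:=2B^2+2n\big(\Gamma+2\log(nKH^2)\big).$$

This quantity does not depend on $\beta$. It is polylogarithmic in $KH$ when the spectrum decays at least like a stretched exponential (Lemma 3).

**Minimax regret.** For the exact rates, fix $\beta\ne0$, $n$, $B$, the kernel $\mathsf C$, and a matrix $A$ with $\|A\|<1$. Fix also $\mathcal A$ with $|\mathcal A|\ge2$ and $\mathsf C_{\mathcal A}(a,a')=\mathbf 1\{a=a'\}$. We consider nominal dynamics with $\|g_h(s,a)-As\|\le B$. Assumption 2 then follows from Assumption 1, with $\gamma=\|A\|$, $D=4B$ and $G=2B$. Define

$$\mathfrak R(K):=\sup_{g,r}\ \inf_{\text{algorithms}}\ \sup_f\ \mathbb E\,\mathrm{Regret}(K),\qquad N_\varepsilon:=\min\{K\ge1:\mathfrak R(K)\le\varepsilon K\},$$

where $f$ ranges over Assumption 1. Finally, let

$$\Sigma_h:=\sum_{j=0}^{h-2}A^j(A^j)^\top,\qquad\sigma^2:=\lim_{h\to\infty}\|\Sigma_h\|.$$

Thus $\sigma^2$ is the largest stationary variance of the linear system, and $\sigma=1$ when $A=0$.

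## 4 ALGORITHMS

Let $\Phi(s,a)$ be the feature map of the kernel in Assumption 1. Before episode $k$, define

$$\Lambda_h^k=I+\sum_{j<k}\Phi(s_h^j,a_h^j)\otimes\Phi(s_h^j,a_h^j),\qquad v_h^k(s,a)=\|\Phi(s,a)\|^2_{(\Lambda_h^k)^{-1}}\in[0,1].$$

Let $\hat f_h^k$ be the kernel ridge estimate of $f_h$ with regularization $1$ and targets $s_{h+1}^j-g_h(s_h^j,a_h^j)$. Squared norms of vector-valued functions are summed over coordinates.

Our main algorithm is Risk-Sensitive Value Iteration with eXtrapolation.

---
**Algorithm 1** RSVI.X

**Input:** $\beta$, $K$, number of exploration episodes $1\le m\le K$

1. For $k=1,\dots,m$, play a fixed action sequence in $\mathcal A^H$ that maximizes $\mathbb E\sum_hv_h^k(s_h,a_h)$ under the drift $g+\hat f^k$.
2. Set $\hat f=\hat f^{m+1}$ and solve (3) for the drift $g+\hat f$.
3. Play the resulting greedy policy in all remaining episodes.
---

For very large $K$ we also use an optimistic algorithm of the kind studied in [MRF] and Kakade et al. (2020).

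---
**Algorithm 2** Optimistic planning

**Input:** $\beta$, $K$, $b$. In each episode $k$:

1. Among all $f'$ with $\|f_h'-\hat f_h^k\|_{\Lambda_h^k}^2\le b$ for every $h$, choose one whose optimal value is within $1/K$ of the supremum.
2. Solve (3) for the drift $g+f'$ and play the greedy policy.
---

## 5 MAIN RESULTS

### 5.1 META REGRET BOUND

Write $e_h=\hat f_h-f_h$. The following condition measures the model error at states of a given rarity.

**Condition 1** *There is a nondecreasing function $\mathcal E\ge0$ with the following property. Under every policy, and every drift that differs from the true drift by at most $1$ everywhere,*
$$\mathbb P\big(\|e_h(s_h,a_h)\|>\mathcal E(z)\big)\le e^{-z}\qquad\text{for all }h\text{ and all }z\ge0.$$

**Theorem 1** *Whenever the estimate $\hat f$ in Algorithm 1 satisfies Condition 1,*
$$\mathrm{Regret}(K)\le Hm+4H^2K\int_0^\infty e^{-z}\,\mathcal E(t+z)\,dz.$$

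The proof is in Appendix B and does not use how $\hat f$ was obtained. The bound has no exponential multiplier. Risk sensitivity enters only by shifting the argument of $\mathcal E$ by $t$, so its cost is the growth rate of $\mathcal E$.

### 5.2 REGRET BOUND FOR STABLE NONLINEAR SYSTEMS

Define the extrapolation modulus of the kernel by

$$\omega(R,m):=\sup\big\{|\varphi(x)|:\ \|x\|\le R,\ \|\varphi\|_{\mathsf C}\le1,\ \|\varphi\|_\mu^2\le1/m\big\}.\tag{5}$$

Let $R_0=(D+1+\sqrt n)/(1-\gamma)$ and $R(z)=3R_0+\sqrt{2z/(1-\gamma^2)}$.

**Theorem 2** *Under Assumptions 1 and 2, with probability at least $1-3/(KH)$, Algorithm 1 satisfies Condition 1 with $\mathcal E(z)=4H^{3/2}b^2\,\omega(R(z),m)$. Consequently,*
$$\mathbb E\,\mathrm{Regret}(K)\le Hm+16H^{7/2}b^2K\int_0^\infty e^{-z}\,\omega(R(t+z),m)\,dz+3.$$

**Corollary 1** *Suppose also that $\mathsf C=\mathsf G_\ell$ with $\ell\ge4\big(R_0^2+t/(1-\gamma^2)\big)$. With $m=\lceil K^{4/5}\rceil$,*
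$$\mathbb E\,\mathrm{Regret}(K)\le325\,H^{7/2}b^2K^{4/5}.$$

The proofs are in Appendix C. For a contraction, the corollary asks that the length scale exceed the noise level by a factor of order $(n+|\beta|H)/(1-\gamma)^2$. The regret is then polynomial in $H$, $n$, $B$ and the information gain.

### 5.3 MINIMAX REGRET FOR THE GAUSSIAN KERNEL

For $L>0$, let $u=\operatorname{arsinh}(L/2)$ and define, for $\theta\le1$,

$$c_L(\theta):=1-\frac{\tanh((1-\theta)u)}{\tanh u},\qquad\alpha(L):=c_L'(0)=\frac{2u}{\sinh2u}.\tag{6}$$

The function $c_L$ is convex, with $c_L(0)=0$ and $c_L(1)=1$. The function $\alpha$ decreases continuously from $1$ to $0$.

**Theorem 3** *Let $\mathsf C=\mathsf G_\ell$, fix $\kappa>0$, and let $K=\lceil e^{\kappa|\beta|H}\rceil$. Then*
$$\lim_{H\to\infty}\frac{\log\mathfrak R(K)}{|\beta|H}=\rho(\kappa):=\min\left\{\frac{1+\kappa}2,\ \min_{\theta\in[0,1]}\frac{2\kappa+c_{\ell/\sigma}(\theta)}{2+\theta}\right\}.$$

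The proof is in Appendix D. The first term corresponds to the familiar rate $e^{|\beta|H/2}\sqrt K$ and is attained by Algorithm 2. The second is attained by Algorithm 1.

By convexity, $\rho(\kappa)<\kappa$ exactly when $\kappa>\alpha(\ell/\sigma)$. For $\alpha(\ell/\sigma)<\kappa<1$, the average regret is therefore exponentially small, although an event of probability $e^{-|\beta|H}$ is unlikely to occur even once in the whole run.

### 5.4 LEARNING TIME FOR GENERAL KERNELS

**Theorem 4** *Let $H\to\infty$ and $\varepsilon\to0$ with $\log(1/\varepsilon)=O(\log H)$.*

*(a) If $\inf_w\widehat{\mathsf C}(w)/\widehat{\mathsf G}_\ell(w)>0$ for every $\ell>0$, then $\log N_\varepsilon\ge(1-o(1))t$.*

*(b) If $\widehat{\mathsf C}$ is positive and continuous, and $-2\log\widehat{\mathsf C}(w)/\|w\|^2\to\ell^2\in(0,\infty)$ as $\|w\|\to\infty$, then*
$$\log N_\varepsilon=\big(\alpha(\ell/\sigma)+o(1)\big)\,t.$$

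*(c) If $c_1e^{-c_2\|w\|^p}\le\widehat{\mathsf C}(w)\le c_3e^{-c_4\|w\|^p}$ for some $p>2$ and positive constants $c_i$, then*
$$\log N_\varepsilon=\Theta(t^\nu\log t),\qquad\nu=\frac p{2p-2}.$$
*The same holds with $\nu=1/2$ if $\widehat{\mathsf C}$ is bounded, compactly supported, and bounded away from zero near the origin.*

The proof is in Appendix E. Part (a) includes the rational quadratic kernel, so real analyticity alone gives no gain. The transition lies at Gaussian decay, which is also the threshold in Hardy's uncertainty principle.

### 5.5 REGRET OF OPTIMISM

Call an algorithm *model-greedy* if, in each episode, it acts greedily with respect to the solution of (3) for some transition law. That law need not belong to the model class. Examples are Algorithm 2, RSVI.G of [MRF], posterior sampling and certainty equivalence.

**Theorem 5** *Under Assumptions 1 and 2, Algorithm 2 satisfies*
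$$\mathbb E\,\mathrm{Regret}(K)\le\frac{4b}{|\beta|}e^{t/2}\sqrt{HK}+4.$$
*Conversely, consider the minimax setting with any kernel and large $H$, and let $M=e^{|\beta|(H-2)}-1$. There are $g$ and $r$ such that every model-greedy algorithm has, for some $f$,*
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac1{72|\beta|}\min\big\{K,\sqrt{KM/8}\big\}.$$

The proof is in Appendix F. In cases (b) and (c) of Theorem 4, model-greedy algorithms thus need exponentially more episodes than necessary. The upper bound shows that (a) is an equality whenever Lemma 3 applies.

## REFERENCES

[MRF] *Entropic risk-sensitive reinforcement learning: A meta regret framework with function approximation.* Manuscript.

Y. Abbasi-Yadkori. *Online learning for linearly parametrized control problems.* PhD thesis, University of Alberta, 2012.

B. Adcock, S. Brugiapaglia, X. Wang. Into the danger zone: Stable extrapolation in high-dimensional function and operator learning. arXiv:2609.36709, 2026.

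R. Atar, K. Chowdhary, P. Dupuis. Robust bounds on risk-sensitive functionals via Rényi divergence. *SIAM/ASA J. Uncertain. Quantif.*, 2015.

A. Bahrami, O. Mortensen, M. S. Talebi. Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model. arXiv:2610.06931, 2026.

D. Batenkov, L. Demanet, H. N. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 2019.

N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.

Y. Chen, X. Zhang, S. Wang, L. Huang. Provable risk-sensitive distributional reinforcement learning with general function approximation. *ICML*, 2024.

S. Curi, F. Berkenkamp, A. Krause. Efficient model-based reinforcement learning through optimistic policy search and planning. *NeurIPS*, 2020.

M. Deisenroth, C. Rasmussen. PILCO: A model-based and data-efficient approach to policy search. *ICML*, 2011.

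A. Essakine, C. Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717, 2026.

Y. Fei, Z. Yang, Y. Chen, Z. Wang, Q. Xie. Risk-sensitive reinforcement learning: Near-optimal risk-sample tradeoff in regret. *NeurIPS*, 2020.

Y. Fei, Z. Yang, Z. Wang. Risk-sensitive reinforcement learning with function approximation: A debiasing approach. *ICML*, 2021a.

Y. Fei, Z. Yang, Y. Chen, Z. Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. *NeurIPS*, 2021b.

R. Howard, J. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.

J. Indritz. An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.*, 1961.

S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.

T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

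H. Liang, Z.-Q. Luo. Bridging distributional and risk-sensitive reinforcement learning with provable regret bounds. arXiv:2210.14051, 2022.

H. Mania, M. Jordan, B. Recht. Active learning for nonlinear system identification with guarantees. *JMLR*, 2022.

E. Pauwels, F. Bach, J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. *NeurIPS*, 2018.

B. Sukhija et al. Optimistic active exploration of dynamical systems. *NeurIPS*, 2023.

G. Szegő. *Orthogonal Polynomials.* AMS, 4th edition, 1975.

H. Zhu, C. Williams, R. Rohwer, M. Morciniec. Gaussian regression and optimal finite dimensional linear models. In *Neural Networks and Machine Learning*, 1998.

## A PRELIMINARIES TO PROOFS

### A.1 CHANGE OF DRIFT AND ESTIMATION

**Lemma 1** *Fix a policy. Let $\mathbb E$ and $\mathbb E'$ denote expectations under drifts $F$ and $F'$, and let $d_h=\|F_h(s_h,a_h)-F_h'(s_h,a_h)\|$. For any function $W\in[0,1]$ of the trajectory:*

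*(a) $(\sqrt{\mathbb EW}-\sqrt{\mathbb E'W})^2\le\frac12\mathbb E\sum_hd_h^2$.*

*(b) If $W>0$ and always $d_h\le\eta$, then $\big|\sqrt{-\log\mathbb EW}-\sqrt{-\log\mathbb E'W}\big|\le\eta\sqrt{H/2}$.*

*(c) $|\mathbb EW-\mathbb E'W|\le\frac12\mathbb E\sum_hd_h$.*

*Proof.* (a) By the triangle inequality in $L^2$, the left side is at most $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$. This is at most $\mathrm{KL}(\mathbb P\|\mathbb P')$, which equals the right side.

(b) Let $\Delta=\eta\sqrt{H/2}$, which we may assume is positive. Conditioning step by step gives $\mathbb E(d\mathbb P'/d\mathbb P)^q\le e^{q(q-1)\Delta^2}$ for $q>1$. By Hölder's inequality,
$$\mathbb E'W\le e^{(q-1)\Delta^2}(\mathbb EW)^{1-1/q}.$$
Let $x=\sqrt{-\log\mathbb EW}$. If $x>\Delta$, the choice $q=x/\Delta$ gives $-\log\mathbb E'W\ge(x-\Delta)^2$. Hence $\sqrt{-\log\mathbb E'W}\ge x-\Delta$ in all cases. Now exchange the two drifts.

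(c) Couple the transitions maximally at each step, and use $\mathrm{TV}(N(0,I),N(x,I))\le\|x\|/2$. ∎

Let $J_k(\pi)=\mathbb E^\pi\sum_hv_h^k(s_h,a_h)$ under the true drift.

**Lemma 2** *For any algorithm and any fixed $m\le K$, the following hold with probability at least $1-3/(KH)$:*
$$\|\hat f_h^k-f_h\|_{\Lambda_h^k}^2\le b\quad\text{for all }h\text{ and }k\le m+1,\qquad\sum_{k\le m}J_k(\pi^k)\le2Hb.$$
*In particular, $\hat f_h^k-f_h$ has squared RKHS norm at most $b$, and $\|(\hat f_h^k-f_h)(s,a)\|^2\le b\,v_h^k(s,a)$ everywhere.*

*Proof.* We use three events, each failing with probability at most $1/(KH)$.

First, by Gaussian concentration, all noise vectors have norm at most $\sqrt n+2\sqrt{\log(KH)}$. Assumption 2 then keeps all states in the ball that defines $\Gamma$, so $\log\det\Lambda_h^k\le\Gamma$.

Second, we use the self-normalized inequality in Hilbert space (Abbasi-Yadkori, 2012, Chapter 3). For predictable features $\Phi_j$ and conditionally standard normal scalars $\xi_j$, it states that with probability at least $1-\delta$,
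$$\Big\|\sum_{j<k}\xi_j\Phi_j\Big\|^2_{(\Lambda^k)^{-1}}\le\log\det\Lambda^k+2\log(1/\delta)\quad\text{for all }k.$$
Apply it to each step and coordinate with $\delta=1/(nKH^2)$. The ridge error of a coordinate, in the $\Lambda_h^k$-norm, is at most this self-normalized norm plus the RKHS norm of that coordinate of $f_h$. Squaring and summing gives the first claim.

Third, let $W_k=\sum_hv_h^k(s_h^k,a_h^k)\in[0,H]$. Since $x\le2\log(1+x)$ on $[0,1]$, we have $\sum_{k\le m}W_k\le2\sum_h\log\det\Lambda_h^{m+1}\le2H\Gamma$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_k\big(J_k(\pi^k)/(2H)-W_k/H\big)$ is a supermartingale. Markov's inequality gives
$$\sum_{k\le m}J_k(\pi^k)\le4H\Gamma+2H\log(KH)\le2Hb.\qquad∎$$

The failure event contributes at most $3$ to the expected regret.

**Lemma 3** *In the minimax setting, suppose $\widehat{\mathsf C}(w)\le c_3e^{-c_4\|w\|^p}$ for $\|w\|\ge1$, for some $p,c_3,c_4>0$. Then $b$ is bounded by a polynomial in $\log(2KH)$.*

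*Proof.* Use the features $x\mapsto e^{i\langle\cdot,x\rangle}\in L^2(\widehat{\mathsf C})$ for $\|x\|\le r=O(\sqrt{\log(2KH)})$. The spectral mass outside a ball of radius $w_0=O(\log^{1/p}(2K))$ is at most $1/K$. Inside that ball, the Taylor polynomial of degree less than $j=\lceil e^2w_0r+\log K\rceil$ has error at most $(ew_0r/j)^j\le1/K$.

Each feature is therefore within squared distance $2/K$ of a fixed space of dimension at most $j^n$. Projecting onto this space, separately for each action, splits the Gram matrix into two positive semidefinite parts. One has rank at most $|\mathcal A|j^n$ and trace at most $K$, and the other has trace at most $2$. Hence $\Gamma\le|\mathcal A|j^n\log(1+K)+2$. ∎

### A.2 THE GAUSSIAN KERNEL

Let $\psi_j$ be the orthonormal Hermite functions. Mehler's formula states that, for $u>0$,

$$\sum_{j\ge0}e^{-(2j+1)u}\psi_j(y)\psi_j(y')=\frac1{\sqrt{2\pi\sinh2u}}\exp\Big(-\frac{(y-y')^2}{2\sinh2u}-\frac{\tanh u}2(y^2+y'^2)\Big).$$

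In dimension one, put

$$L=2\sinh u,\qquad\tau=(2\tanh u)^{-1/2},\qquad\lambda_j=Le^{-(2j+1)u},\qquad\phi_j(x)=\frac{\sqrt\tau\,\psi_j(\tau x)}{\sqrt{\mu(x)}}.$$

The $\phi_j$ are orthonormal in $L^2(\mu)$. Substituting $y=\tau x$ gives $\mathsf G_L(x-x')=\sum_j\lambda_j\phi_j(x)\phi_j(x')$. Thus $\sum_jd_j\phi_j$ has squared RKHS norm $\sum_jd_j^2/\lambda_j$. Mehler's formula at $(1-\theta)u$ gives, for $\theta<1$,

$$S_\theta(x):=\sum_j\lambda_j^{1-\theta}\phi_j(x)^2=\Upsilon_L(\theta)\,e^{c_L(\theta)x^2/2},\qquad\Upsilon_L(\theta):=L^{-\theta}\sqrt{\frac{\sinh2u}{\sinh(2(1-\theta)u)}}.\tag{7}$$

**Lemma 4** *Let $\Sigma$ have eigenvalues $0<\sigma_i^2\le\bar\sigma^2$, and let $\theta\in(0,1)$. For every $\varphi$ in the RKHS of $\mathsf G_\ell$ and every $x\in\mathbb R^n$,*
$$\varphi(x)^2\le\Big(\prod_i\Upsilon_{\ell/\sigma_i}(\theta)\Big)\exp\Big(\tfrac12c_{\ell/\bar\sigma}(\theta)\,x^\top\Sigma^{-1}x\Big)\,\|\varphi\|_{\mu_\Sigma}^{2\theta}\,\|\varphi\|_{\mathsf G_\ell}^{2-2\theta}.$$

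*Proof.* Take first $n=1$ and $\Sigma=1$, and write $\varphi=\sum_jd_j\phi_j$. The Cauchy–Schwarz and Hölder inequalities give
$$\varphi(x)^2\le S_\theta(x)\sum_jd_j^2\lambda_j^{\theta-1}\le S_\theta(x)\Big(\sum_jd_j^2\Big)^\theta\Big(\sum_jd_j^2/\lambda_j\Big)^{1-\theta}.$$
In general, diagonalize $\Sigma$, divide coordinate $i$ by $\sigma_i$, and repeat the argument in the product basis. Coordinate $i$ then has length scale $\ell/\sigma_i$.

It remains to see that $c_L(\theta)$ is nonincreasing in $L$. With $q=1-\theta$, the logarithmic derivative of $\tanh(qu)/\tanh u$ in $u$ is $2q/\sinh(2qu)-2/\sinh2u$. This is nonnegative because $x/\sinh x$ is decreasing. ∎

### A.3 A LOWER BOUND FROM ONE TEST FUNCTION

**Lemma 5** *In the minimax setting, let $2\le h_0<H$, $\Sigma=\Sigma_{h_0}$ and $M=e^{|\beta|(H-h_0)}-1$. Suppose that a function $\varphi$, a set $E$ and numbers $m,\eta>0$ satisfy:*

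*(i) $\|\varphi\|_{\mathsf C}\le1$ and $\|\varphi\|_{\mu_\Sigma}^2\le1/m$;*

*(ii) $\mu_\Sigma(E)\ge1/M$ and $\varphi\ge\eta$ on $E$;*

*(iii) $K\int_{E'}\varphi^2\,d\mu_\Sigma\le1/8$, where $E'=E\cup\{m\varphi^2>M\}$.*

*Then $\mathfrak R(K)\ge\min\{m,K\eta\}/(36|\beta|)$.*

*Proof.* **The instance.** Take $g_h(s,a)=As$ and label one action $1$. Consider the two models with $f_{h_0}(x,1)=\pm(\varphi(x),0,\dots,0)$ and all other $f_h(\cdot,a)=0$. Note that $|\varphi|\le1$. Under every policy, $X=s_{h_0}$ has law $\mu_\Sigma$.

Let $Z=\mathbf 1\{a_{h_0}=1\}$. Let $Y$ indicate that the first coordinate of $s_{h_0+1}-AX$ is positive. With $w=\min\{m\varphi^2,M\}$, define

$$U=\begin{cases}1+Y/\mu_\Sigma(E),&X\in E,\\1+w(X)(1-Z),&X\notin E,\ \beta>0,\\1+w(X)Z,&X\notin E,\ \beta<0.\end{cases}$$

The total reward is $\beta^{-1}\log U$ if $\beta>0$, and $H-h_0+\beta^{-1}\log U$ if $\beta<0$. It lies in $[0,H-h_0]$ because $1\le U\le1+M$. It is paid in equal parts over the last $H-h_0$ steps. The value of a policy is $\beta^{-1}\log\mathbb EU$ plus a constant, and $1\le\mathbb EU\le3$ by (i).

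**Suboptimality.** For a policy, define
$$q(x)=\mathbb P(Z=1\mid X=x),\qquad\bar q=\frac1{\mu_\Sigma(E)}\int_Eq\,d\mu_\Sigma,\qquad P(q)=\int_{E^c}qw\,d\mu_\Sigma.$$
These quantities are the same in both models. Off $E$, playing action $1$ worsens $\mathbb EU$ by $P(q)$ in total. At $x\in E$, it changes the probability of $\{Y=1\}$ by $\mathbb P(0<N(0,1)<\varphi(x))\ge\eta/3$, favorably in one model and unfavorably in the other. Since $\mathbb EU\le3$, the suboptimality in the two models is at least

$$\frac{\eta(1-\bar q)/3+P(q)}{3|\beta|}\qquad\text{and}\qquad\frac{\eta\bar q/3+P(q)}{3|\beta|}.\tag{8}$$

**Information.** One episode contributes Kullback–Leibler divergence
$$2\int q\varphi^2d\mu_\Sigma\le2\int_{E'}\varphi^2d\mu_\Sigma+\frac{2P(q)}m.$$
If the expected regret exceeds $m/(24|\beta|)$ in either model, we are done. Otherwise (8) gives $\mathbb E\sum_kP(q^k)\le m/8$. By (iii), the total divergence is at most $1/2$, so the total variation is at most $1/2$ by Pinsker's inequality.

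The mean of $K^{-1}\sum_k(1-\bar q^k)$ in the first model and the mean of $K^{-1}\sum_k\bar q^k$ in the second therefore sum to at least $1/2$. By (8), one of the two expected regrets is at least $K\eta/(36|\beta|)$. ∎

## B PROOF OF THEOREM 1

Let $\bar{\mathcal E}$ be the integral in the theorem, and let $\eta=\mathcal E(t)\le\bar{\mathcal E}$. Let $\hat V^\pi$ be the value under the estimated drift. It suffices to show that $|\hat V^\pi-V^\pi|\le2H^2\bar{\mathcal E}$ for every policy, since the greedy policy is then $4H^2\bar{\mathcal E}$-optimal. The claim is trivial if $\eta>1$, so assume $\eta\le1$.

Let $\tilde e_h$ be the pointwise projection of $e_h$ onto the ball of radius $\eta$. Mark quantities under the drift $F+\tilde e$ with a tilde. Put
$$W=e^{\beta\sum_hr_h}/\max\{1,e^{\beta H}\}\in[e^{-t},1].$$
In every model, the value is $\beta^{-1}\log\mathbb EW$ plus the same constant.

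Both square roots in Lemma 1(b) are at most $\sqrt t$. Using $1/|\beta|=H/t$ and $t\ge1$, we get
$$|\tilde V^\pi-V^\pi|\le\frac{2\sqrt t}{|\beta|}\,\eta\sqrt{H/2}\le\sqrt2\,H^{3/2}\bar{\mathcal E}.$$

Condition 1 applies to the drift $F+\tilde e$. It bounds the $(1-e^{-z})$-quantile of $\|e_h\|$ by $\mathcal E(z)$. Integrating over quantiles gives
$$\tilde{\mathbb E}(\|e_h\|-\eta)_+\le\int_t^\infty e^{-z}\mathcal E(z)\,dz=e^{-t}\bar{\mathcal E}.$$
Now $\|e_h-\tilde e_h\|=(\|e_h\|-\eta)_+$, and the logarithm is $e^t$-Lipschitz on $[e^{-t},1]$. Lemma 1(c) yields
$$|\hat V^\pi-\tilde V^\pi|\le\frac{e^t}{|\beta|}\cdot\frac H2e^{-t}\bar{\mathcal E}\le\frac{H^2}2\bar{\mathcal E}.$$
Adding the two bounds proves the claim. ∎

## C PROOFS OF THEOREM 2 AND COROLLARY 1

We work on the event of Lemma 2.

**Step 1: accuracy on typical trajectories.** For an action sequence $\mathbf a$, let $\hat J_k(\mathbf a)$ be the objective in Line 1 of Algorithm 1. Apply Lemma 1(a) in both directions with $W=H^{-1}\sum_hv_h^k$. This gives
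$$\big(\sqrt{J_k}-\sqrt{\hat J_k}\big)^2\le\tfrac12Hb\min\{J_k,\hat J_k\}.$$
Hence $J_k$ and $\hat J_k$ are within a factor $2+Hb\le2Hb$ of each other. It follows that $\max_{\mathbf a}J_k(\mathbf a)\le4H^2b^2J_k(\pi^k)$.

Since $v_h^k$ decreases in $k$, averaging over $k\le m$ gives $\max_{\mathbf a}J_{m+1}(\mathbf a)\le8H^3b^3/m$. Therefore

$$\mathbb E^{\mathbf a}\|e_h(s_h,a_h)\|^2\le8H^3b^4/m\qquad\text{for all }\mathbf a\text{ and }h.\tag{9}$$

**Step 2: distance from the noiseless trajectory.** Let $\bar s_h(\mathbf a)$ be the trajectory of the true system under $\mathbf a$ without noise. Consider any policy and any drift within $1$ of $F$, and let $\mathbf a$ be the realized actions. By Assumption 2 and induction,
$$\|s_h-\bar s_h(\mathbf a)\|\le T_h:=\sum_{j<h}\gamma^{h-1-j}(D+1+\|\xi_j\|).$$
The variable $T_h$ does not depend on the actions. It has mean at most $R_0$ and is a $(1-\gamma^2)^{-1/2}$-Lipschitz function of the noise. Gaussian concentration gives

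$$\mathbb P\big(2R_0+T_h>R(z)\big)\le e^{-z}.\tag{10}$$

**Step 3: extrapolation.** Fix $\mathbf a$ and $h\ge2$. In the true system, $s_h=x_h+\xi_{h-1}$, where $x_h=F_{h-1}(s_{h-1},a_{h-1})$ is independent of $\xi_{h-1}$. Also $\|x_h-\bar s_h(\mathbf a)\|\le T_h$, which is at most $2R_0$ with probability at least $1/2$. By (9), there is a point $x$ with
$$\|x-\bar s_h(\mathbf a)\|\le2R_0,\qquad\|e_h(x+\cdot,a_h)\|_\mu^2\le16H^3b^4/m.$$

Fixing the action does not increase the RKHS norm, and translation preserves it. So for every unit vector $v$, the function $\langle v,e_h(x+\cdot,a_h)\rangle/(4H^{3/2}b^2)$ is feasible in (5). We conclude that

$$\|e_h(s,a_h)\|\le4H^{3/2}b^2\,\omega\big(2R_0+\|s-\bar s_h(\mathbf a)\|,\ m\big)\qquad\text{for all }s.\tag{11}$$

For $h=1$ and $s=0$, the same bound follows from (9), because $\varphi=\mathsf C/\sqrt m$ shows that $\omega\ge m^{-1/2}$.

Inequality (11) holds for all action sequences at once, so it holds along every trajectory of every policy. Together with (10), it gives Condition 1. Theorem 1 then completes the proof of Theorem 2. ∎

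*Proof of Corollary 1.* Apply Lemma 4 with $\Sigma=I$ and $\theta=1/2$. We have
$$c_\ell(1/2)=\frac1{1+\cosh u}\le\frac2\ell,\qquad\Upsilon_\ell(1/2)=(1+4/\ell^2)^{1/4}\le e^{1/\ell^2}.$$
Hence $\omega(R,m)\le m^{-1/4}\exp\big(n/(2\ell^2)+R^2/(2\ell)\big)$.

Next, $R(t+z)^2\le18R_0^2+4(t+z)/(1-\gamma^2)$. The hypothesis on $\ell$ gives $R(t+z)^2/(2\ell)\le9/4+z/2$ and $n/(2\ell^2)\le1/32$. The integral in Theorem 2 is thus at most $20m^{-1/4}$. Substituting $m=\lceil K^{4/5}\rceil$ finishes the proof. ∎

## D PROOF OF THEOREM 3

We prove two lemmas in the minimax setting, in a form that also serves Theorem 4.

**Lemma 6** *Suppose $\widehat{\mathsf C}\lesssim\widehat{\mathsf G}_\ell$ and $\log K=O(t)$. For fixed $\theta\in(0,1)$ and all $m\le K$,*
$$\mathfrak R(K)\le Hm+Km^{-\theta/2}\exp\big(c_{\ell/\sigma}(\theta)\,t/2+o(t)\big)+3.$$

*Proof.* Run Algorithm 1 and work on the event of Lemma 2. By Lemma 3, $b=H^{O(1)}$.

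Let $h\ge2$ and $Y_h=\sum_{j<h}A^{h-1-j}\xi_j\sim N(0,\Sigma_h)$. Under any policy and any drift within $1$ of $F$, we have $\|s_h-Y_h\|\le(2B+1)/(1-\|A\|)$. Since $\Sigma_h\succeq I$, with probability at least $1-e^{-z}$,

$$\big(s_h^\top\Sigma_h^{-1}s_h\big)^{1/2}\le\sqrt{2z}+O(1).\tag{12}$$

Next we bound the density of $s_h$ from below, in the true system under a fixed action sequence. Write $s_h=Y'+d+\xi_{h-1}$, where $Y'\sim N(0,\Sigma_h-I)$, $\|d\|=O(1)$, and $(Y',d)$ is independent of $\xi_{h-1}$.

Fix $\delta\in(0,1/2]$. We have $\|y-d\|^2\le(1+\delta)\|y\|^2+O_\delta(1)$. So the density $\mathbb E\,\mu(x-Y'-d)$ is at least a positive constant, depending on $\delta$, times $\mu_{\Sigma'}(x)$, where
$$\Sigma'=\Sigma_h-I+\frac I{1+\delta},\qquad\frac{\Sigma_h}{1+\delta}\preceq\Sigma'\preceq\sigma^2I.$$

By (9), $\|e_h(\cdot,a)\|_{\mu_{\Sigma'}}^2\le H^{O(1)}/m$ for every action $a$. By (4), $\|e_h(\cdot,a)\|_{\mathsf G_\ell}^2\lesssim b$. Apply Lemma 4 with covariance $\Sigma'$. Its prefactor is bounded because the eigenvalues of $\Sigma'$ lie in $[2/3,\sigma^2]$. Together with (12), this gives Condition 1 with
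$$\mathcal E(z)=H^{O(1)}m^{-\theta/2}\exp\Big(\tfrac{1+\delta}4\,c_{\ell/\sigma}(\theta)\big(\sqrt{2z}+O(1)\big)^2\Big).$$
The step $h=1$ is covered directly by (9).

Since $(1+\delta)c_{\ell/\sigma}(\theta)/2\le3/4$, the integral in Theorem 1 converges. It is at most $m^{-\theta/2}\exp\big((1+\delta)c_{\ell/\sigma}(\theta)t/2+O(\sqrt t)\big)$. As $\delta$ is arbitrary, the lemma follows. ∎

**Lemma 7** *Suppose $\widehat{\mathsf C}\gtrsim\widehat{\mathsf G}_\ell$. Fix $h_0\ge2$, and let $\sigma_0^2=\|\Sigma_{h_0}\|$, $c=c_{\ell/\sigma_0}$ and $\mathcal I(\theta)=\theta c'(\theta)-c(\theta)$.*

*(a) For fixed $\kappa<c'(0)$ and large $H$, we have $\mathfrak R(K)\gtrsim K$ for all $K\le e^{\kappa t}$.*

*(b) For fixed $\kappa>0$ and $\theta\in[0,1)$, and $K=\lceil e^{\kappa t}\rceil$,*
$$\liminf_{H\to\infty}\frac{\log\mathfrak R(K)}t\ge\min\Big\{\kappa-\frac{\mathcal I(\theta)}2,\ \frac{1+\kappa}2,\ c'(\theta)+\big(\kappa-1-\mathcal I(\theta)\big)_+\Big\}.$$

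*Proof.* Use the one-dimensional notation of Appendix A.2 with $L=\ell/\sigma_0$, and let $R=\sqrt{2t}-1$.

**Step 1: a window of eigenfunctions.** The numbers $p_j=\lambda_j\phi_j(R)^2$ sum to $1$. Consider the tilted law $\lambda_j^{-\theta}p_j/S_\theta(R)$. Under it, the mean and variance of $-\log\lambda_j$ are the first two derivatives of $\log S_\theta(R)$ in $\theta$. By (7), they are $c'(\theta)t+O(\sqrt t)$ and $O(t)$. By Chebyshev's inequality, the set
$$\mathcal W=\{j:\ |\log\lambda_j+c'(\theta)t|\le t^{2/3}\}$$
has tilted mass tending to $1$. Undoing the tilt, and using that the $\lambda_j$ are geometric, we obtain

$$p_{\mathcal W}:=\sum_{j\in\mathcal W}p_j=e^{-\mathcal I(\theta)t+o(t)},\qquad\lambda_{\mathcal W}:=\sum_{j\in\mathcal W}\lambda_j=e^{-c'(\theta)t+o(t)}.\tag{13}$$

When $\theta=0$, we have $p_{\mathcal W}\to1$.

**Step 2: Hermite functions beyond the turning point.** Uniformly for $j\in\mathcal W$,
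$$\frac{2j+1}{(\tau R)^2}\to\frac{c'(\theta)\tanh u}u=\frac1{\cosh^2((1-\theta)u)}<1.$$
So $y_0=\tau R$ satisfies $y_0^2\ge2j+2$ for large $H$.

We use three classical facts (Szegő, 1975; Indritz, 1961):

- $|\psi_j|\le1$;
- $\psi_j''=(y^2-2j-1)\psi_j$;
- $e^{y^2/2}\psi_j$ is a polynomial with positive leading coefficient whose zeros are all real and smaller than $\sqrt{2j+1}$.

They imply that, for $y\ge y_0$,

$$0<e^{-(y^2-y_0^2)/2}\,\psi_j(y_0)\le\psi_j(y)\le e^{-(y-y_0)}\,\psi_j(y_0).\tag{14}$$

The lower bound holds because the polynomial is positive and nondecreasing beyond its zeros. For the upper bound, the difference $d(y)=\psi_j(y)-e^{-(y-y_0)}\psi_j(y_0)$ satisfies $d''\ge d$ and vanishes at $y_0$ and at infinity. It therefore has no positive maximum.

**Step 3: the test function.** Let
$$\varphi_1(x)=p_{\mathcal W}^{-1/2}\sum_{j\in\mathcal W}\lambda_j\phi_j(R)\phi_j(x).$$
Then $\|\varphi_1\|_{\mathsf G_L}=1$, $\|\varphi_1\|_\mu^2\le\lambda_{\mathcal W}$ and $\varphi_1(R)=\sqrt{p_{\mathcal W}}$. By the lower bound in (14), $\varphi_1\gtrsim\sqrt{p_{\mathcal W}}$ on $[R,R+1/R]$.

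Cauchy–Schwarz gives $\varphi_1(x)^2\mu(x)\le\tau\sum_{j\in\mathcal W}\lambda_j\psi_j(\tau x)^2$. Since each $\psi_j^2$ is even, it follows that

$$\varphi_1(x)^2\mu(x)\le\tau\lambda_{\mathcal W}\ \text{ for all }x,\qquad\int_{|x|\ge R}\varphi_1^2\,d\mu\le\frac{p_{\mathcal W}\,\mu(R)}\tau.\tag{15}$$

Choose coordinates that diagonalize $\Sigma=\Sigma_{h_0}$, with variance $\sigma_0^2$ on the first axis. Define
$$\varphi(x)=\zeta\,\varphi_1(x_1/\sigma_0)\prod_{i\ge2}e^{-x_i^2/2\ell^2},\qquad\zeta^2=\min\Big\{\zeta_0^2,\ \frac\tau{8Kp_{\mathcal W}\,\mu(R)}\Big\}.$$
Here $\zeta_0>0$ is a constant with $\widehat{\mathsf C}\ge\zeta_0^2\,\widehat{\mathsf G}_\ell$. Since $\|\varphi\|_{\mathsf G_\ell}=\zeta$, (4) gives $\|\varphi\|_{\mathsf C}\le1$.

**Step 4: applying Lemma 5.** Take
$$m=\frac1{\zeta^2\lambda_{\mathcal W}},\qquad E=\{x:\ R\le x_1/\sigma_0\le R+1/R,\ \ |x_i|\le1\text{ for }i\ge2\}.$$
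Hypothesis (i) holds by Step 3.

We have $M=\Theta(e^t)$ and $R^2/2=t-\sqrt{2t}+1/2$. Since $\mu_\Sigma(E)\gtrsim e^{-R^2/2}/R$, we get $\mu_\Sigma(E)\ge1/M$ for large $H$. So (ii) holds with $\eta=\Theta(\zeta\sqrt{p_{\mathcal W}})$.

For $|x_1|\le\sigma_0R$, the first bound in (15) gives $m\varphi^2\le\tau/\mu(R)\le M$ for large $H$. Hence $E'\subseteq\{|x_1|\ge\sigma_0R\}$. The second bound in (15) and the choice of $\zeta$ give (iii). Therefore
$$\mathfrak R(K)\gtrsim\min\big\{K\zeta\sqrt{p_{\mathcal W}},\ 1/(\zeta^2\lambda_{\mathcal W})\big\}.$$

For (a), take $\theta=0$. Since $\kappa<c'(0)<1$, for large $H$ we have $\zeta=\zeta_0$ and $1/\lambda_{\mathcal W}\ge K$. For (b), substitute (13) and $\zeta^2=\exp\big(-(\kappa-1-\mathcal I(\theta))_+t+o(t)\big)$. ∎

*Proof of Theorem 3.* **Upper bound.** Theorem 5 and Lemma 3 give the exponent $(1+\kappa)/2$.

For $\theta\in(0,1)$, let $x=(2\kappa+c_{\ell/\sigma}(\theta))/(2+\theta)$. If $x\ge\kappa$, the trivial bound $HK$ has exponent at most $x$. Otherwise apply Lemma 6 with $m=\lceil e^{xt}\rceil$. Its two main terms both have exponent $x$. The endpoints $\theta=0,1$ follow by continuity.

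**Lower bound.** We prove the bound with $\sigma_0$ in place of $\sigma$. Letting $h_0\to\infty$ then gives the result, because $\rho$ is continuous in $\sigma$. By convexity of $c$, the function $\mathcal I$ is nonnegative and nondecreasing on $[0,1]$, and $\mathcal I(1)=c'(1)-1$. There are three cases.

*Case $\kappa\le c'(0)$.* Lemma 7(b) with $\theta=0$ gives the exponent $\kappa\ge\rho(\kappa)$.

*Case $c'(0)<\kappa<c'(1)+\mathcal I(1)/2$.* Choose $\theta\in(0,1)$ with $\kappa=c'(\theta)+\mathcal I(\theta)/2$. Lemma 7(b) gives the exponent $\min\{c'(\theta),(1+\kappa)/2\}$. The choice of $\theta$ means that $c'(\theta)=(2\kappa+c(\theta))/(2+\theta)$, so this is at least $\rho(\kappa)$.

*Case $\kappa\ge c'(1)+\mathcal I(1)/2$.* Then $\kappa\ge1+\mathcal I(\theta)$ for all $\theta\in[0,1]$, so the first term in Lemma 7(b) is at least $(1+\kappa)/2$. As $\theta\to1$, the third term tends to $\kappa\ge(1+\kappa)/2$. We obtain the exponent $(1+\kappa)/2\ge\rho(\kappa)$. ∎

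## E PROOF OF THEOREM 4

For the upper bounds we choose $m$ and set $K=\lceil2(Hm+3)/\varepsilon\rceil$. In each case $\log K=O(t)$, so $b=H^{O(1)}$. If the coefficient of $K$ in Theorem 2 or Lemma 6 is at most $\varepsilon/2$, then $\mathfrak R(K)\le\varepsilon K$. This gives $\log N_\varepsilon\le\log m+O(\log H)$.

**Part (a).** Lemma 7(a) applies for every $\ell>0$. Since $\varepsilon\to0$, it gives $\liminf t^{-1}\log N_\varepsilon\ge\alpha(\ell/\sigma_0)$. Let $\ell\to0$.

**Part (b).** For $\ell_-<\ell<\ell_+$, we have $\widehat{\mathsf G}_{\ell_+}\lesssim\widehat{\mathsf C}\lesssim\widehat{\mathsf G}_{\ell_-}$. Lemma 7(a) gives the lower exponent $\alpha(\ell_+/\sigma_0)$. Let $\ell_+\to\ell$ and $h_0\to\infty$.

For the upper bound, apply Lemma 6 with $m=\lceil e^{xt}\rceil$ for any fixed $x>c_{\ell_-/\sigma}(\theta)/\theta$. The coefficient of $K$ is then exponentially small in $t$. Let $\theta\to0$ and $\ell_-\to\ell$.

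**Part (c), upper bound.** Compare $\mathsf C$ with a Gaussian kernel of growing length scale, given by $\ell^2=t^{1-\nu}$. The logarithm of $\sup_w\widehat{\mathsf C}/\widehat{\mathsf G}_\ell$ is at most $O(\ell^{2p/(p-2)})$, or $O(\ell^2)$ in the compactly supported case. In both cases this is $O(t^\nu)$.

Apply Lemma 4 with $\Sigma=I$ and $\theta=1/u$, where $u=\operatorname{arsinh}(\ell/2)=\Theta(\log t)$. Then $\Upsilon_\ell(\theta)=O(1)$ and $c_\ell(\theta)\le1-\tanh(u-1)\le2e^2/\ell^2$. By (4),
$$\omega(R,m)\le m^{-1/(2u)}\exp\big(O(t^\nu)+O(R^2/\ell^2)\big).$$
Since $R(t+z)^2=O(t+z)$ and $\ell\to\infty$, the integral in Theorem 2 is at most $m^{-1/(2u)}e^{O(t^\nu)}$. A choice with $\log m=O(t^\nu\log t)$ makes it at most $e^{-t^\nu}$, which suffices.

**Part (c), lower bound.** Take $h_0=2$, so that $\Sigma=I$. Let $R=\sqrt{2t}-1$ and $x_0=(R,0,\dots,0)$. Let $\chi$ be the characteristic function of the uniform law on a small fixed ball centered at the origin. For small constants $\zeta,c_0>0$, set
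$$j=\lfloor c_0R^{2\nu}\rfloor,\qquad\varphi(x)=\zeta\sin^j\Big(\frac{\pi x_1}{2R}\Big)\chi(x-x_0).$$

We first bound the RKHS norm. If $S$ is a sum of $j$ independent random signs, then
$$\varphi(x_0+x)=\zeta\,\mathbb E\big[e^{i\pi Sx_1/2R}\big]\chi(x).$$
For finite $p$, formula (4) and the triangle inequality give
$$\|\varphi\|_{\mathsf C}\lesssim\zeta\,\mathbb E\exp\big(O(|S/R|^p)\big).$$
Since $|S|\le j$ and $j^{p-1}\le c_0^{p-1}R^p$, we have $|S/R|^p\le c_0^{p-1}S^2/j$. For small $c_0$, the expectation is at most $\mathbb Ee^{S^2/4j}\le\sqrt2$.

In the compactly supported case, $|S/R|\le c_0$. All the frequencies of $\varphi$ then lie where $\widehat{\mathsf C}$ is bounded below, and again $\|\varphi\|_{\mathsf C}\lesssim\zeta$. In both cases, a constant $\zeta\le1$ gives $\|\varphi\|_{\mathsf C}\le1$.

Next, $|\chi|\le1$ and $\int x_1^{2j}d\mu\le(2j)^j$ give
$$\|\varphi\|_\mu^2\le\Big(\frac{\pi^2j}{2R^2}\Big)^j=:\frac1m,\qquad\log m=\Theta(t^\nu\log t).$$

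Since $j=o(R^2)$, for large $H$ we have $\varphi\ge\zeta/4$ on a ball $E$ around $x_0$ of fixed radius at most $1/2$. This ball satisfies $1/M\le\mu(E)\le e^{-t+o(t)}$. Also $m\le M$, so $E'=E$, and hypothesis (iii) of Lemma 5 holds for all $K\le m$. The lemma gives $\mathfrak R(K)\gtrsim K$ for these $K$. Hence $N_\varepsilon\ge m$ for large $H$. ∎

## F PROOF OF THEOREM 5

**Upper bound.** Work on the event of Lemma 2 with $m=K$. The true $f$ is feasible in Algorithm 2, and the selected $f'$ satisfies $\|(f_h'-f_h)(s,a)\|^2\le4b\,v_h^k(s,a)$.

Let $W\in[e^{-t},1]$ be as in Appendix B, and let $\mathbb E$ and $\mathbb E'$ be expectations for $\pi^k$ under $f$ and $f'$. The map $x\mapsto\log x^2$ is $2e^{t/2}$-Lipschitz on $[e^{-t/2},1]$. Optimism and Lemma 1(a) give
$$V^*-V^{\pi^k}\le\frac1K+\frac{2e^{t/2}}{|\beta|}\big|\sqrt{\mathbb E'W}-\sqrt{\mathbb EW}\big|\le\frac1K+\frac{2e^{t/2}}{|\beta|}\sqrt{2b\,J_k(\pi^k)}.$$
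Sum over $k$, and use Cauchy–Schwarz with $\sum_kJ_k(\pi^k)\le2Hb$. The failure event adds at most $3$.

**Lower bound.** For large $H$, choose $E\subseteq\{\mathsf C\ge1/2\}$ with $\mu(E)=1/M$. Set
$$2\eta=\min\{1,\sqrt{M/(8K)}\},\qquad\varphi=2\eta\,\mathsf C.$$
Use the instance in the proof of Lemma 5 with $h_0=2$ and with $w\equiv1$. We still have $\mathbb EU\le3$, so (8) remains valid.

When $X\notin E$, the total reward is determined by $X$ and $a_2$, and action $1$ is strictly worse than the others under every transition law. A model-greedy algorithm therefore never plays it there.

The divergence between the two models is thus at most $2K\int_E\varphi^2d\mu\le1/4$. The last step in the proof of Lemma 5 shows that the expected regret is at least $K\eta/(36|\beta|)$ in one of them. This is the stated bound. ∎
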